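\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\csection}[1]{\begin{center}\stepcounter{section}{\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\scsection}[1]{\begin{center}{\bf\large #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}{\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\newcommand{\scsubsection}[1]{\begin{center}{\it #1}\end{center}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{sp}
\def\wh{\widehat}
\def\mR{\mathbb R}
\def\mC{\mathbb C}
\def\mX{\mathcal X}
\def\mL{\mathcal L}
\def\mS{\mathcal S}
\def\mT{\mathcal T}
\def\hb{\mathrm{hb}}

\begin{document}

\begin{center}
{\bf\Large Exact Convergence Speed and Statistical Efficiency of Minibatch-Based Momentum Methods for High-Dimensional Linear Regression Models}
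\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Gradient descent with momentum is often run by cycling through $M$ fixed minibatches of size $n$. For linear regression with a fixed dimension $p$ and a fixed $M$, Gao et al.\ (2021) showed that this algorithm inherits the convergence factor of the heavy-ball method, and they expanded the variance of its limit for small learning rates. We allow $p$ to be of order $n$ and $M$ to grow polynomially in $n$. In this regime the heavy-ball factor is in general incorrect. We first determine the true convergence factor, with matching upper and lower bounds, from one scalar equation in the eigenvalues of the covariance matrix. This locates the boundary between convergence and divergence, which has a closed form when $M\to\infty$. We then show that the same equation gives the exact asymptotic variance of the resulting estimator at a constant learning rate. In particular, the average over one epoch is as efficient as least squares if and only if $p/n\to0$.
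\end{abstract}
\textbf{KEYWORDS:} Momentum Method, Fixed Minibatch, Diverging Dimension, Spectral Radius

\csection{INTRODUCTION}

Datasets with many observations usually also have many features. When such a dataset is processed in minibatches, the minibatch size is limited by the available memory. The number of features need not be small relative to it, and the number of minibatches can be very large. A standard optimizer in this situation is the heavy-ball method of Polyak (1964), which adds a momentum term to each gradient step. Its user needs to know which tuning parameters lead to convergence, how fast the convergence is, and how accurate the limit is.

Much is known when every minibatch is sampled independently of the earlier ones. Lee et al.\ (2022) derived the exact high-dimensional dynamics for least squares. Bollapragada et al.\ (2022), Garg and Derezi\'nski (2026) and Morwani et al.\ (2026) studied how acceleration depends on the batch size, and Tang et al.\ (2023) proved asymptotic normality of the averaged iterates. Fan and Wang (2026) described multi-pass training of multi-index models over a bounded number of epochs.

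Independence is lost when the sample is partitioned once and the parts are visited cyclically. We call this the fixed minibatch-based gradient descent with momentum (FMGDM) algorithm, following Gao et al.\ (2021). They kept both the dimension $p$ and the number of minibatches $M$ fixed and let the minibatch size $n$ diverge. They showed that the convergence region and the convergence factor are those of the heavy-ball method on the population loss. They also expanded the variance of the limit for a small learning rate, and they listed diverging $p$ as a topic for future work. Qi et al.\ (2023) treated the algorithm without momentum, again for fixed $p$. The high-dimensional results that we know of concern other algorithms. Lok et al.\ (2024) studied the mean iterate under reshuffling and computed its limiting spectrum numerically for two minibatches. De Sa et al.\ (2026) obtained loss curves for single-shuffle stochastic gradient descent.

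Two questions therefore remain. How fast does FMGDM converge once $p/n$ is not negligible, if it converges at all? What is the distribution of its limit when the learning rate is not small? The argument of Gao et al.\ (2021) replaces each minibatch covariance matrix by the population covariance matrix, and the error of this replacement no longer vanishes. Moreover, the speed is the spectral radius of a non-normal random matrix, which is not determined by any bounded number of epochs. Limiting eigenvalue distributions of such matrices have recently been obtained for a fixed polynomial in independent random matrices (Cook et al., 2022; Han, 2026; Collins et al., 2026). Here we need the extreme eigenvalue, for a general covariance matrix and a growing number of factors.

We make three contributions. First, we find the exact convergence factor for $p=O(n)$ and for any $M$ up to a power of $n$ (Theorem \ref{thm:speed}). This removes both the fixed $p$ and the fixed $M$ from Theorems 2 and 3 of Gao et al.\ (2021), and it adds a matching lower bound on the error. Second, we evaluate the factor explicitly in three cases (Theorem \ref{thm:explicit}). The classical factor remains valid whenever $p=o(n)$, whereas the classical optimal tuning can diverge at small positive values of $p/n$. Last, we replace the variance expansion in their Theorem 5 by an exact formula (Theorem \ref{thm:normal}). The price is a stronger assumption on the covariates, which must be linear transformations of independent sub-Gaussian variables with a bounded density. Our main external tool is the comparison of random matrices with free operators due to Bandeira et al.\ (2023, 2024) and Brailovskaya and van Handel (2024).

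Section 2 presents the model and the results. Section 3 evaluates the formulas in two examples, and Section 4 concludes. The theorems are proved in Appendix A, using lemmas from Appendix B.

\csection{MOMENTUM GRADIENT DESCENT IN HIGH DIMENSIONS}

\csubsection{The Model and the Algorithm}

We write $\|A\|$, $\|A\|_F$, $\rho(A)$ and $A^*$ for the operator norm, Frobenius norm, spectral radius and conjugate transpose of $A$, and we put $|A|^2=A^*A$. Consider the model
\[
Y_i=X_i^\top\theta_0+\varepsilon_i,\qquad 1\le i\le N,
\]
with $\theta_0\in\mR^p$. The sample is split, independently of the data, into minibatches $\mS_{(1)},\dots,\mS_{(M)}$ of size $n=N/M$. Let $\wh\Sigma_{xx}^{(m)}$ and $\wh\Sigma_{xy}^{(m)}$ be the averages of $X_iX_i^\top$ and $X_iY_i$ over $\mS_{(m)}$. With learning rate $\alpha$ and momentum parameter $\gamma$, step $m$ of epoch $t$ is
\begin{equation}\label{alg}
v^{(t,m)}=\gamma v^{(t,m-1)}+\alpha\big(\wh\Sigma_{xx}^{(m)}\wh\theta^{(t,m-1)}-\wh\Sigma_{xy}^{(m)}\big),\qquad
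\wh\theta^{(t,m)}=\wh\theta^{(t,m-1)}-v^{(t,m)},
\end{equation}
where the index $(t,0)$ means $(t-1,M)$. The initial values are arbitrary but nonrandom.

We let $n\to\infty$, and we allow $p$, $M$, $\alpha$, $\gamma$ and the covariance matrix $\Sigma$ to depend on $n$. The following conditions, with a constant $C_0\ge1$, are assumed throughout.
\begin{enumerate}
\item[(C1)] $1\le p\le\min\{N,C_0n\}$, $1\le M\le n^{C_0}$, $C_0^{-1}\le\alpha\le C_0$ and $0\le\gamma\le C_0$.
\item[(C2)] $X_i=\Sigma^{1/2}Z_i$, where $\Sigma$ has eigenvalues $C_0\ge\lambda_1\ge\dots\ge\lambda_p\ge C_0^{-1}$. The entries $Z_{il}$ are independent draws from a fixed sub-Gaussian law with mean $0$, variance $1$ and a bounded density.
\item[(C3)] The $\varepsilon_i$ are independent of the covariates. They are independent draws from a fixed law with mean $0$, variance $\sigma^2$ and a density.
\end{enumerate}
An event holds \emph{with high probability} (w.h.p.) if, for every $\beta>0$, its probability is at least $1-n^{-\beta}$ for all large $n$.

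\csubsection{The Linear Dynamical System and Its Stable Solution}

Put $\Delta_m=(1+\gamma)I_p-\alpha\wh\Sigma_{xx}^{(m)}$. A \emph{stable solution} of \eqref{alg} is a solution of
\begin{equation}\label{stable}
\wh\theta^{(m)}=\Delta_m\wh\theta^{(m-1)}-\gamma\wh\theta^{(m-2)}+\alpha\wh\Sigma_{xy}^{(m)},\qquad 1\le m\le M,
\end{equation}
with indices read modulo $M$. We measure the numerical error in epoch $t$ by $\mathcal E_t=\max_{0\le m\le M}\|\wh\theta^{(t,m)}-\wh\theta^{(m)}\|$. One epoch acts on the error through the matrix
\[
\wh C=D_M\cdots D_1,\qquad D_m=\begin{bmatrix}\Delta_m&-\gamma I_p\\ I_p&0\end{bmatrix}.
\]
Define $\wh\rho=\rho(\wh C)^{1/M}$.

\begin{theorem}\label{thm:stable}{\sc (Stable Solution)}
Almost surely, \eqref{stable} has a unique solution and $\lim_{t\to\infty}\mathcal E_t^{1/(tM)}=\wh\rho$.
\end{theorem}

Appendix A.1 contains the proof. Thus $\wh\rho$ is the actual convergence factor per step from the given initial value, and it remains to find its limit.

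\csubsection{Numerical Convergence Properties}

Let $\omega=e^{2\pi\mathrm i/M}$ and $\phi(z)=z-(1+\gamma)+\gamma/z$. For complex $z\ne0$ and $s$, define
\[
h_{jl}(z,s)=\frac{\alpha s\lambda_l}{\phi(z\omega^j)+\alpha s\lambda_l},\qquad 0\le j\le M-1,\quad 1\le l\le p.
\]
We call $z$ \emph{regular} if there is an $s\in\mC$ for which no denominator vanishes and
\begin{equation}\label{system}
s=1-\frac1N\sum_{j,l}h_{jl}(z,s),\qquad \tau:=\frac1N\sum_{j,l}|h_{jl}(z,s)|^2<1.
\end{equation}
By Lemma \ref{lem:regular} in Appendix B, such an $s$ is unique, so we may write $s(z)$ and $\tau(z)$. The same lemma shows that all large $z$ are regular. Define the nonrandom number
\[
\rho_n=\inf\{r>0:\ \text{every $z$ with $|z|>r$ is regular}\}.
\]
Our main result is the following.

\begin{theorem}\label{thm:speed}{\sc (Exact Convergence Speed)}
For every $\eta>0$, we have $|\wh\rho-\rho_n|\le\eta$ w.h.p. Consequently:
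(a) if $\limsup_n\rho_n<1$, then w.h.p.\ $\mathcal E_t\to0$ as $t\to\infty$;
(b) if $\liminf_n\rho_n>1$, then w.h.p.\ $\mathcal E_t\to\infty$ as $t\to\infty$.
\end{theorem}

Appendix A.2 contains the proof. The theorem allows $p>n$, in which case every minibatch covariance matrix is singular. It also allows isolated eigenvalues of $\Sigma$. Since $\alpha$ and $\gamma$ may depend on $n$, minimizing $\rho_n$ gives the asymptotically fastest nonrandom tuning in the range (C1).

We next make $\rho_n$ explicit. Let $\rho_\hb$ be the largest modulus of a root of $z^2-(1+\gamma-\alpha\lambda_l)z+\gamma$ over $1\le l\le p$. This is the heavy-ball factor that appears in Gao et al.\ (2021). For $r>\rho_\hb$, put
\[
\Psi(r)=\frac{r^2+\gamma}{r^2-\gamma}\cdot\frac1n\sum_{l=1}^p\frac{\alpha^2\lambda_l^2}{(r+\gamma/r)^2-(1+\gamma-\alpha\lambda_l)^2}.
\]
This function decreases from $\infty$ to $0$. Let $\rho_\infty>\rho_\hb$ be the solution of $\Psi(r)=1$.

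\begin{theorem}\label{thm:explicit}{\sc (Explicit Convergence Factors)}
\begin{enumerate}
\item[(a)] If $p/n\to0$, then $\rho_n-\rho_\hb\to0$.
\item[(b)] If $M\to\infty$, then $\rho_n-\rho_\infty\to0$. Moreover, $\rho_\infty<1$ if and only if $\gamma<1$, $\alpha<2(1+\gamma)/\lambda_1$ and
\begin{equation}\label{threshold}
n>\frac{1+\gamma}{1-\gamma}\sum_{l=1}^p\frac{\alpha\lambda_l}{2(1+\gamma)-\alpha\lambda_l}.
\end{equation}
\item[(c)] If $M$ is even, $\Sigma=\lambda I_p$ and $\alpha=(1+\gamma)/\lambda$, then $\rho_n$ is the unique $r>\sqrt\gamma$ with
\begin{equation}\label{even}
\frac pn\cdot\frac{(1+\gamma)^2r^2}{r^4-\gamma^2}\cdot\frac{r^M+\gamma^{M/2}}{r^M-\gamma^{M/2}}=1.
\end{equation}
\end{enumerate}
\end{theorem}

Appendix A.3 contains the proof. Part (a) extends the convergence factor of Gao et al.\ (2021) to every $p=o(n)$ and to diverging $M$. In part (b), the first two conditions are theirs, and \eqref{threshold} is an additional requirement on the minibatch size. A condition of the same form governs independently sampled minibatches (Lee et al., 2022). Part (c) shows that a finite number of minibatches can make the requirement much more severe.

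\csubsection{The Statistical Properties of the Stable Solution}

We call $z$ \emph{$c$-regular} if it is regular, $\tau(z)\le1-c$, and all denominators $\phi(z\omega^j)+\alpha s(z)\lambda_l$ have modulus at least $c$. By Lemma \ref{lem:regular}, the convergence condition $\limsup_n\rho_n<1$ implies that $z=1$ is $c$-regular for some $c>0$ and all large $n$. In this subsection, $s=s(1)$ and $\tau=\tau(1)$.

For real nonrandom weights with $\sum_mw_m=1$, let $\wh\theta_w=\sum_mw_m\wh\theta^{(m)}$. This covers a single $\wh\theta^{(m)}$ and the epoch average $\bar\theta=M^{-1}\sum_m\wh\theta^{(m)}$. Define
\[
V_w=\frac{\alpha^2|s|^2}{1-\tau}\sum_{j=0}^{M-1}\Big|\sum_{m=1}^Mw_m\omega^{jm}\Big|^2\ \Sigma\,\big|\phi(\omega^j)I_p+\alpha s\Sigma\big|^{-2}.
\]

\begin{theorem}\label{thm:normal}{\sc (Asymptotic Normality and Efficiency)}
Suppose that $z=1$ is $c$-regular for some fixed $c>0$ and all large $n$.
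\begin{enumerate}
\item[(a)] Given the covariates, $\wh\theta_w$ is unbiased. For any nonrandom nonzero $a\in\mR^p$,
\[
\sqrt N\,a^\top(\wh\theta_w-\theta_0)\big/(\sigma^2a^\top V_wa)^{1/2}\to_d N(0,1).
\]
\item[(b)] The prediction risk of a single $\wh\theta^{(m)}$ satisfies
\[
E\big\{\|\Sigma^{1/2}(\wh\theta^{(m)}-\theta_0)\|^2\,\big|\,X_1,\dots,X_N\big\}=\frac{\sigma^2\tau}{1-\tau}\{1+o_p(1)\}.
\]
\item[(c)] The smallest $V_w$ is $\Sigma^{-1}/(1-\tau)$, and it is attained by $\bar\theta$. The ordinary least squares (OLS) estimator satisfies (a) with the matrix $\Sigma^{-1}/(1-p/N)$. For $M\ge2$, the ratio $(1-p/N)/(1-\tau)$ tends to one if and only if $p/n\to0$.
\end{enumerate}
\end{theorem}

Appendix A.4 contains the proof. The function $\tau(z)$ thus governs both the numerical and the statistical behavior of the algorithm. The form $\tau/(1-\tau)$ is familiar from high-dimensional ridgeless regression (Hastie et al., 2022).

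For fixed $p$ and $M\ge2$, we have $s\to1$ and $\tau\to0$, and the matrix $V_w$ of a single $\wh\theta^{(m)}$ becomes
\[
\Sigma^{-1}+\alpha^2\sum_{j=1}^{M-1}\Sigma\,|\phi(\omega^j)I_p+\alpha\Sigma|^{-2}.
\]
Its expansion to order $\alpha^2$ gives the formulas of Gao et al.\ (2021) and Qi et al.\ (2023). Since $\operatorname{Re}\phi(\omega^j)<0$, the next term has order $\alpha^3$, so the remainder $O(\alpha^4)$ in the former paper should read $O(\alpha^3)$. Both papers obtain efficiency by letting $\alpha\to0$, which slows the algorithm down. By part (c), this is unnecessary when $p=o(n)$. One can keep the fastest tuning and average over the last epoch, in the spirit of Polyak and Juditsky (1992).

\csection{NUMERICAL ILLUSTRATIONS}

The numbers in this section are evaluations of the formulas above, not simulation results. We first take the setting of Theorem \ref{thm:explicit}(c) with $\gamma<1$. The learning rate is then the midpoint of the classical admissible interval, and $\rho_\hb=\sqrt\gamma<1$. By \eqref{even}, however, $\rho_n<1$ holds if and only if
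\[
\frac pn<\frac{1-\gamma}{1+\gamma}\cdot\frac{1-\gamma^{M/2}}{1+\gamma^{M/2}}.
\]
Table 1 lists this critical ratio. With $\gamma=0.9$ and two minibatches, each minibatch needs more than $361$ observations per feature. Efficiency is lost before convergence is. For $\gamma=0.9$, $p/n=0.04$ and $M\to\infty$, we have $\tau\to0.76$, so the variance of $\bar\theta$ is about $4.2$ times that of the OLS estimator.

\begin{table}[h]
\centering
\caption{Critical values of $p/n$ for $\Sigma=\lambda I_p$ and $\alpha=(1+\gamma)/\lambda$.}
\begin{tabular}{lccc}
\toprule
&$M=2$&$M=10$&$M\to\infty$\\
\midrule
$\gamma=0.5$&$0.111$&$0.313$&$0.333$\\
$\gamma=0.9$&$0.00277$&$0.0136$&$0.0526$\\
$\gamma=0.99$&$0.0000253$&$0.000126$&$0.00503$\\
\bottomrule
\end{tabular}
\end{table}

We next take the tuning that is optimal for fixed $p$, namely $\alpha=4/(\sqrt{\lambda_1}+\sqrt{\lambda_p})^2$ and $\sqrt\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ with $\kappa=\lambda_1/\lambda_p$. Condition \eqref{threshold} becomes
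\[
n>\frac{\kappa+1}{2\sqrt\kappa}\sum_{l=1}^p\frac{\lambda_l}{\lambda_1+\lambda_p-\lambda_l}.
\]
If half of the eigenvalues equal $100$ and the others equal $1$, the right side is about $253p$. For $M\to\infty$, this tuning therefore diverges w.h.p.\ at $p/n=0.005$.

\csection{CONCLUDING REMARKS}

We have determined the convergence factor of the FMGDM algorithm and the distribution of its limit when the dimension and the number of minibatches may both diverge. Both are given by the scalar system \eqref{system}. Several problems are left open. First, Theorem \ref{thm:speed} does not decide convergence when $\rho_n\to1$, and our conditions exclude a vanishing learning rate and a diverging condition number. Second, the bounded density in (C2) excludes discrete covariates, although the upper bound on $\wh\rho$ does not use it. Last, our argument relies on periodicity and does not cover reshuffling in every epoch.

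\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\scsection{APPENDIX A}

The constants $c,C>0$ do not depend on $n$. A statement that holds w.h.p.\ along every admissible sequence of parameters holds uniformly over them, so we may take union bounds over polynomially many choices. We write $U\lesssim V$ if for every $\beta$ there is a $K$ such that $P(U>n^KV)\le n^{-\beta}$ for all large $n$. Thus $\lesssim$ ignores polynomial factors.

Order the observations by minibatch. Let $q=Mp$ and $\Sigma_*=I_M\otimes\Sigma$. Let $\mX_m$ be the $n\times p$ matrix with rows $\sqrt{\alpha/n}\,X_i^\top$, $i\in\mS_{(m)}$, and let $\mX=\diag(\mX_1,\dots,\mX_M)\in\mR^{N\times q}$. We use Theorem 4.6.1 of Vershynin (2018): an $n\times k$ matrix with independent, centered, isotropic sub-Gaussian rows has
\begin{equation}\label{sv}
\text{all singular values within $C(\sqrt k+t)$ of $\sqrt n$}
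\end{equation}
with probability at least $1-2e^{-t^2}$. In particular, $\|\mX\|\le C$ w.h.p.

Let $J$ be the $M\times M$ cyclic shift, $(Ju)_m=u_{m+1}$, and put $\Omega(z)=\phi(zJ)\otimes I_p+\mX^\top\mX$. In blocks,
\[
\{\Omega(z)u\}_m=zu_{m+1}-\Delta_mu_m+\gamma z^{-1}u_{m-1}.
\]
With $u_m=\wh\theta^{(m-1)}-\theta_0$, the system \eqref{stable} reads
\begin{equation}\label{u}
\Omega(1)u=\sqrt{\alpha/n}\,\mX^\top\varepsilon.
\end{equation}
We also have the transfer matrix identity (cf.\ Molinari, 2008)
\begin{equation}\label{dual}
z^q\det\Omega(z)=\pm\det(z^MI_{2p}-\wh C).
\end{equation}
To verify it, let $(\delta_1;\delta_0)$ be an eigenvector of $\wh C$ with eigenvalue $z^M\ne0$, and set $\delta_{m+1}=\Delta_m\delta_m-\gamma\delta_{m-1}$. Then $z^{-m}\delta_m$ is periodic and lies in the kernel of $\Omega(z)$. Both sides of \eqref{dual} are polynomials of degree $2q$ with leading coefficient $\pm1$. Hence they agree when $\wh C$ has distinct nonzero eigenvalues. This holds for generic $(\gamma,\Delta_1,\dots,\Delta_M)$, and the general case follows by continuity.

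To make the problem linear in the data, define
\[
\mL(z)=A(z)+W,\qquad A(z)=\begin{bmatrix}\phi(zJ)\otimes I_p&0\\0&-I_N\end{bmatrix},\qquad W=\begin{bmatrix}0&\mX^\top\\\mX&0\end{bmatrix}.
\]
This matrix is invertible exactly when $\Omega(z)$ is, and then
\begin{equation}\label{schur}
\mL^{-1}=\begin{bmatrix}\Omega^{-1}&\Omega^{-1}\mX^\top\\\mX\Omega^{-1}&\mX\Omega^{-1}\mX^\top-I_N\end{bmatrix}.
\end{equation}
Write $W=\sum_\nu Z_\nu A_\nu$, where $\nu=(i,l)$ and the $A_\nu$ are nonrandom real symmetric matrices. For every complex vector $t=(t_\nu)$,
\begin{equation}\label{small}
\Big\|\sum_\nu t_\nu A_\nu\Big\|_F\le Cn^{-1/2}\|t\|.
\end{equation}
Let $\ell_\nu$ be the creation operators on the full Fock space over $\mC^{Np}$, with vacuum vector $\psi_0$. They satisfy $\ell_\nu^*\ell_{\nu'}=1\{\nu=\nu'\}$, $\sum_\nu\ell_\nu\ell_\nu^*\le1$ and $\ell_\nu^*\psi_0=0$, and the $\ell_\nu+\ell_\nu^*$ form a free semicircular family. The free counterpart of $\mL(z)$ is
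\[
\mL_f(z)=A(z)+L+L^*,\qquad L=\sum_\nu A_\nu\otimes\ell_\nu.
\]
Here and below, a matrix or vector $B$ is identified with $B\otimes1$. Finally, let $\Pi=\diag(0,I_N)$ be the projection of $\mC^{q+N}$ on its last $N$ coordinates, and let $\Gamma=\diag(I_p,\gamma I_p)$.

\scsubsection{Appendix A.1 Proof of Theorem \ref{thm:stable}}

The normal matrix $\phi(J)$ has eigenvalues $\phi(\omega^j)=(\omega^j-1)(\omega^j-\gamma)/\omega^j$, which vanish only for $j=0$. If the covariates are multiplied by $x\to0$, a Schur complement gives
\[
\det\Omega(1)=x^{2p}\Big\{\det\Big(\frac\alpha N\sum_iX_iX_i^\top\Big)\prod_{j\ge1}\phi(\omega^j)^p+o(1)\Big\}.
\]
Since $p\le N$, $\det\Omega(1)$ is a nonzero polynomial in the covariates. Hence $\Omega(1)$ and $I-\wh C$ are almost surely invertible.

Let $r_t$ stack the errors of $\wh\theta^{(t,M)}$ and $\wh\theta^{(t,M-1)}$ relative to the stable solution, where $\wh\theta^{(0,M-1)}=\wh\theta^{(0,M)}+v^{(0,M)}$. Then $r_t=\wh C^tr_0$. Also $\mathcal E_t\ge\|r_t\|/2$, and $\mathcal E_t$ is at most a multiple of $\|r_{t-1}\|$ that does not depend on $t$. Gelfand's formula gives $\limsup_t\mathcal E_t^{1/t}\le\rho(\wh C)$.

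For the converse, we may assume $\rho(\wh C)>0$. Take $y\neq0$ with $y^\top\wh C=\mu y^\top$ and $|\mu|=\rho(\wh C)$. It suffices to show that $y^\top r_0\ne0$. Put $y_m^\top=y^\top D_M\cdots D_{m+1}$, and let $\xi_m$ consist of the first $p$ entries of $y_m$. Given the covariates,
\[
y^\top r_0=\text{constant}-\frac{\alpha}{n(1-\mu)}\sum_m\sum_{i\in\mS_{(m)}}\xi_m^\top X_i\,\varepsilon_i.
\]
By (C3), this is almost surely nonzero unless all the coefficients $\xi_m^\top X_i$ vanish.

Suppose that they do. Then $y_{m-1}^\top=y_m^\top(D_\circ\otimes I_p)$ with $D_\circ=[1+\gamma,-\gamma;\,1,0]$. So $y$ is a left eigenvector of $D_\circ^M\otimes I_p$ with eigenvalue $\mu\ne0$. The matrix $D_\circ$ has eigenvalues $1$ and $\gamma$, with a single Jordan block if $\gamma=1$. Hence $D_\circ^M$ has the same left eigenvectors as $D_\circ$, namely $(1,-\gamma)$ and $(1,-1)$. It follows that all $\xi_m$ are nonzero multiples of one vector $\xi\ne0$. Then $\xi^\top X_i=0$ for all $i\le N$, which has probability zero because $p\le N$.

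\scsubsection{Appendix A.2 Proof of Theorem \ref{thm:speed}}

By Theorem \ref{thm:stable}, only the first claim needs proof. We prove the upper bound in Step 1, and the lower bound in Steps 2 and 3. By passing to subsequences, it is enough to prove the lower bound when $M=O(\log n)$ and when $M/\log n\to\infty$.

\textsc{Step 1.} Fix $\delta>0$. By Lemmas \ref{lem:regular} and \ref{lem:free}(a), $\|\mL_f(z)^{-1}\|$ is bounded by a constant on $|z|\ge\rho_n+\delta$. When $\|\mX\|\le C$, we have $\|\Omega(z)^{-1}\|\le1$ outside a disc of constant radius. On the remaining annulus, $A(z)$ is Lipschitz. Applying Lemma \ref{lem:compare} on a net of mesh $1/n$ and using \eqref{schur}, we obtain
\begin{equation}\label{outer}
\sup_{|z|\ge\rho_n+\delta}\|\Omega(z)^{-1}\|\le C_\delta\quad\text{w.h.p.}
\end{equation}
By \eqref{dual}, $\wh\rho\le\rho_n+\delta$ w.h.p.

\textsc{Step 2.} Let $M=O(\log n)$. Suppose that $P(\wh\rho<\rho_n-\eta)>n^{-\beta}$ along a subsequence. We may assume $\rho_n\to\bar\rho\ge\eta$. Put $r=\bar\rho-\eta/2$ and $r_1=\bar\rho-\eta/4$.

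On the event $\wh\rho<\rho_n-\eta$, and for large $n$, the matrix $\Omega(z)^{-1}$ is analytic on $|z|\ge r$, including at infinity. Hence $f(z)=\log^+\|\Omega(z)^{-1}\|$ is subharmonic there. By Lemma \ref{lem:circle}, outside an event of probability $n^{-\beta-1}$, the mean of $f$ on $|z|=r$ is at most $K\log n$. The Poisson integral then gives $f\le K_1\log n$ on $|z|=r_1$, with a constant $K_1$.

Choose $\delta>0$ so small that
\[
K_1\,\frac{\log\{(\bar\rho+2\delta)/\bar\rho\}}{\log\{(\bar\rho+2\delta)/r_1\}}<\frac18.
\]
By \eqref{outer}, $f$ is w.h.p.\ bounded by a constant on $|z|=\bar\rho+2\delta$. Hadamard's three-circle theorem now gives $f\le\frac18\log n$ on $|z|=\rho_n$ for large $n$. By \eqref{schur}, with probability at least $n^{-\beta}/2$ we have $\|\mL(z)^{-1}\|\le Cn^{1/8}$ on this whole circle.

However, Lemma \ref{lem:free}(b) provides a nonrandom $z_n$ on this circle at which $\mL_f(z_n)$ is not invertible. By Lemma \ref{lem:compare}, the least singular value of $\mL(z_n)$ is at most $n^{-1/7}$ w.h.p. This is a contradiction.

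\textsc{Step 3.} Let $M/\log n\to\infty$, and fix $\beta$. Let $k=\lceil T\log n\rceil$, where the constant $T$ is chosen below. Cut the epoch into $g=\lfloor M/k\rfloor$ consecutive segments with lengths $M_i\in[k,2k]$, so that $\wh C=\wh C_g\cdots\wh C_1$. Each $\wh C_i$ is the epoch matrix of the same problem with $M_i$ minibatches. Theorem \ref{thm:explicit}(b), whose proof uses only Lemma \ref{lem:regular}, shows that replacing $M$ by $M_i$ changes $\rho_n$ by $o(1)$. Hence Step 2 gives, w.h.p.,
\begin{equation}\label{segments}
\rho(\wh C_i)^{1/M_i}\ge\rho_n-\eta/2\quad\text{for all }i.
\end{equation}

Write $\wh C_i=E_iQ_i$, where $E_i$ is the product of the four leftmost factors. Since $D_m=[\Delta_m,-I_p;\,I_p,0]\,\Gamma$, we have $\rho(\wh C_i)\le C\|\Gamma Q_i\|$ w.h.p. Put $B_1=Q_1$ and $B_{i+1}=Q_{i+1}E_iB_i$, so that $\wh C=E_gB_g$.

Choose unit vectors $x,y$, depending only on $(Q_{i+1},B_i)$, with $\|x^\top\Gamma Q_{i+1}\|=\|\Gamma Q_{i+1}\|$ and $\|\Gamma B_iy\|=\|\Gamma B_i\|$. The matrix $B_iyx^\top\Gamma Q_{i+1}$ is independent of $E_i$, and $B_g$ is independent of $E_g$. Lemma \ref{lem:trace} applied to these matrices gives
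\[
\|\Gamma Q_{i+1}\|\,\|\Gamma B_i\|\le n^K|x^\top\Gamma B_{i+1}y|\le n^K\|\Gamma B_{i+1}\|,\qquad
\|\Gamma B_g\|\le n^K|\tr\wh C|\le2pn^K\rho(\wh C).
\]
These inequalities hold for all $i$ with probability at least $1-n^{-\beta-1}$, where $K$ depends on $\beta$ but not on $T$. Multiplying them yields $\rho(\wh C)\ge n^{-(K+2)g}\prod_i\rho(\wh C_i)$. Together with \eqref{segments} and $g\le M/(T\log n)$, this gives
\[
\wh\rho\ge e^{-(K+2)/T}(\rho_n-\eta/2).
\]
Since $\rho_n\le C$, the right side is at least $\rho_n-\eta$ when $T$ is large.

\scsubsection{Appendix A.3 Proof of Theorem \ref{thm:explicit}}

Fix $\eta>0$. Factoring the quadratic $z\{\phi(z)+\alpha\lambda_l\}$ shows that $|\phi(z)+\alpha\lambda_l|\ge c|z|$ for $|z|\ge\rho_\hb+\eta/2$. Hence there is a $c_1>0$ such that $h_{0l}(z,s)$ is analytic and uniformly bounded on
\begin{equation}\label{domain}
|z|\ge\rho_\hb+\eta/2,\qquad|s-1|\le2c_1,
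\end{equation}
and it vanishes at $z=\infty$.

\noindent\textbf{Proof of (a).} For $|z|\ge\rho_\hb+\eta$ and $|s-1|\le c_1$, both normalized sums in \eqref{system} are $O(p/n)$. By Brouwer's fixed point theorem, $z$ is regular for large $n$. Thus $\rho_n\le\rho_\hb+\eta$. Conversely, every $z$ with $|z|\ge\rho_n+\eta$ is $c$-regular and has $|s(z)-1|\le\sqrt{p/n}$, by Lemma \ref{lem:regular}. So $\phi(z)+\alpha\lambda_l\ne0$ there for large $n$, and $\rho_\hb\le\rho_n+\eta$.

\noindent\textbf{Proof of (b).} The variance formula for a second-order autoregression shows that $\Psi(r)$ is the mean of $n^{-1}\sum_l|h_{0l}(z,1)|^2$ over $|z|=r$. By Parseval's identity, $r^2\Psi(r)$ is nonincreasing. It diverges as $r\downarrow\rho_\hb>0$, because of a pole, and it is constant if $\rho_\hb=0$. Hence $\rho_\infty$ is well defined, and $\rho_\infty\le C$.

Let $|z|=r\ge\rho_\infty+\eta$, so that $\Psi(r)\le(\rho_\infty/r)^2\le1-c$. Let $|s-1|\le c_1$. By \eqref{domain} and Cauchy's estimates, $h_{0l}$ is uniformly Lipschitz in $s$ and in the argument of $z$. Its mean over the circle is zero. Comparing sums over $j$ with integrals gives
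\[
\frac1N\sum_{j,l}h_{jl}=O(M^{-1}),\qquad\frac1N\sum_{j,l}|h_{jl}|^2=\Psi(r)+O(M^{-1}+|s-1|).
\]
For large $M$, Brouwer's theorem gives a solution with $s=1+O(M^{-1})$ and $\tau<1$. Thus $\rho_n\le\rho_\infty+\eta$.

Conversely, let $r=\rho_n+\eta$. Uniqueness gives $s(\omega z)=s(z)$, so $s-1$ vanishes to order at least $M$ at infinity. For $|z|\ge r$, Schwarz's lemma gives $|s(z)-1|\le\sqrt{C_0}\{(r-\eta/2)/r\}^M\to0$. All these $z$ are $c$-regular. Hence $|\phi(z)+\alpha\lambda_l|\ge c/2$ there for large $n$, which implies $\rho_\hb<r$. Moreover, $\Psi(r)$ differs by $o(1)$ from the mean of $\tau(z)$ over $|z|=r$, which is at most $1-c$. Thus $\rho_\infty<r$.

Finally, $\rho_\infty<1$ means that $\rho_\hb<1$ and $\Psi(1)<1$. These are the stated conditions.

\noindent\textbf{Proof of (c).} Let $z=re^{\mathrm i\vartheta}$ with $r>\sqrt\gamma$. We have $h_{jl}(z,1)=(1+\gamma)/\{z\omega^j+\gamma/(z\omega^j)\}$. The terms $j$ and $j+M/2$ cancel, so $s=1$ solves the equation in \eqref{system}. With $x=\gamma/r^2$,
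\[
|z+\gamma/z|^{-2}=\frac{1}{r^2(1-x^2)}\sum_{k\in\mathbb Z}(-x)^{|k|}e^{2\mathrm ik\vartheta}.
\]
Averaging over the rotations $z\omega^j$ retains the $k$ that are multiples of $M/2$. Hence $N^{-1}\sum_{j,l}|h_{jl}(z,1)|^2$ is largest at $\vartheta=\pi/2$, where it equals the left side of \eqref{even}. That expression decreases from $\infty$ to $0$, so \eqref{even} has a unique root $r_*$, and all $|z|>r_*$ are regular. If $\mathrm ir_*$ were regular, continuity of $s(z)$ would force $\tau(\mathrm ir_*)=1$, a contradiction. Since the regular set is invariant only to the extent shown above, we conclude as follows: $\rho_n\le r_*$ because all larger $z$ are regular, and $\rho_n\ge r_*$ because $\mathrm ir_*$ is not.

\scsubsection{Appendix A.4 Proof of Theorem \ref{thm:normal}}

We work at $z=1$. By Lemmas \ref{lem:compare} and \ref{lem:free}(a), $\|\mL_f^{-1}\|\le C$ and, w.h.p., $\|\mL^{-1}\|\le C$. We first compare blocks of the two inverses, and then deduce the three claims.

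\textsc{Step 1.} We show that for nonrandom matrices $U,V$ of norm at most one and every $\eta>0$,
\begin{equation}\label{transfer}
\big|\,\|U\mL^{-1}V\|-\|U\mL_f^{-1}V\|\,\big|\le\eta\quad\text{w.h.p.}
\end{equation}
Let $H=[0,\mL;\,\mL^*,0]$, $B=\diag(V^*,U)$ and $\Xi=BH^{-1}B^*$. Then $\Xi$ is the self-adjoint dilation of $U\mL^{-1}V$, so the largest point of its spectrum is $\|\Xi\|=\|U\mL^{-1}V\|$. For $x\in[\eta,C]$, put $H_x=H-x^{-1}B^*B$. Woodbury's identity shows that $H_x$ is invertible exactly when $x-\Xi$ is, and then
\begin{equation}\label{wood}
H_x^{-1}=H^{-1}+H^{-1}B^*(x-\Xi)^{-1}BH^{-1}.
\end{equation}
The same statements hold for the free counterparts $H_{x,f}$ and $\Xi_f$.

By Lemma \ref{lem:compare} on a grid of mesh $1/n$, w.h.p.\ the spectra of $H_x$ and $H_{x,f}$ are within $2n^{-1/7}$ of each other for all $x\in[\eta,C]$. If $x=\|\Xi\|\ge\eta$, then $H_x$ is singular. So the spectrum of $H_{x,f}$ comes within $2n^{-1/7}$ of zero. By \eqref{wood}, $x$ is within $Cn^{-1/7}$ of the spectrum of $\Xi_f$. In all cases, therefore, $\|\Xi\|\le\|\Xi_f\|+\eta$. Exchanging the two roles proves \eqref{transfer}.

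\textsc{Step 2.} Put $\tilde w_{m+1}=w_m$ and $b=\tilde w\otimes a$. By \eqref{u},
\[
\sqrt N\,a^\top(\wh\theta_w-\theta_0)=\sqrt{\alpha M}\,\zeta^\top\varepsilon,\qquad\zeta^\top=b^\top\Omega(1)^{-1}\mX^\top.
\]
This gives unbiasedness. By \eqref{schur}, $\zeta^\top$ consists of the last $N$ entries of $(b^\top,0)\mL^{-1}$. Apply \eqref{transfer} with $U=(b^\top,0)/\|b\|$, and with $V$ equal to $\Pi$ or to a coordinate vector. With $G_1=\{\phi(J)\otimes I_p+\alpha s\Sigma_*\}^{-1}$, Lemma \ref{lem:free}(c) gives, w.h.p.,
\[
\Big|\|\zeta\|^2-\frac{\alpha|s|^2}{1-\tau}\,b^\top G_1\Sigma_*G_1^*b\Big|\le\eta\|b\|^2,\qquad\max_i|\zeta_i|\le\eta\|b\|
\]
for every $\eta>0$.

The denominators with $j=0$ equal $\alpha s\lambda_l$, so $|s|$ is bounded away from zero. Also $\|G_1^{-1}\|\le C$. Hence the nonrandom term in the last display is at least a constant times $\|b\|^2$. In the Fourier basis, which diagonalizes $J$, this term equals $a^\top V_wa/(\alpha M)$. Thus the conditional variance is $\sigma^2a^\top V_wa\{1+o_p(1)\}$, and $\max_i|\zeta_i|/\|\zeta\|\to_p0$. The Lindeberg theorem, applied conditionally on the covariates, proves (a).

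\textsc{Step 3.} By a union bound, the variance approximation holds simultaneously for $a$ in an orthonormal eigenbasis of $\Sigma$. For a single $\wh\theta^{(m)}$, we have $N^{-1}\tr(\Sigma V_w)=\tau/(1-\tau)$. This proves (b).

The term $j=0$ of $V_w$ is $\Sigma^{-1}/(1-\tau)$. The other terms are positive semidefinite and vanish for equal weights. Since $h_{0l}(1,s)=1$, we have $p/N\le\tau\le1-c$. The OLS estimator is the stable solution for a single minibatch of size $N$, for which $s=1-p/N$ and $\tau=p/N$. So (a) applies to it. Finally, all $|h_{jl}(1,s)|$ are bounded above and away from zero. Hence, for $M\ge2$, the difference $\tau-p/N=N^{-1}\sum_{j\ge1}\sum_l|h_{jl}|^2$ has exact order $p/n$. This proves (c).

\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}
\scsection{APPENDIX B}

\begin{lemma}\label{lem:regular}
The system \eqref{system} has at most one solution. The regular set is open, $s(z)$ is analytic on it, and $|s(z)-1|\le\sqrt{p/n}$. Moreover, $\rho_n\le C$ and $s(\infty)=1$. For every $\eta>0$ there is a $c>0$ such that all $z$ with $|z|\ge\rho_n+\eta$ are $c$-regular.
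\end{lemma}
\begin{proof}
The value $s=0$ is never a solution. So the equation in \eqref{system} is equivalent to
\begin{equation}\label{F}
F(s):=\frac1s-1-\frac1N\sum_{j,l}\frac{\alpha\lambda_l}{\phi(z\omega^j)+\alpha s\lambda_l}=0.
\end{equation}
We have
\[
F(s)-F(s')=\frac{s'-s}{ss'}\Big\{1-\frac1N\sum_{j,l}h_{jl}(z,s)h_{jl}(z,s')\Big\}.
\]
If $s$ and $s'$ both satisfy \eqref{system}, the last factor is nonzero by the Cauchy--Schwarz inequality. This gives uniqueness, and also $F'(s)\ne0$. The implicit function theorem gives openness and analyticity. The Cauchy--Schwarz inequality also gives $|s-1|^2\le\tau p/n$. For large $|z|$ and $|s-1|\le1/2$, we have $h_{jl}=O(1/|z|)$. Brouwer's theorem then shows that $z$ is regular with $s(z)=1+O(1/|z|)$.

Let $r=\rho_n+\eta/2$. On $|z|>r$, the vector $N^{-1/2}(h_{jl}(z,s(z)))_{j,l}$ is analytic, has norm less than one, and vanishes at infinity. Schwarz's lemma gives $\tau(z)\le(r/|z|)^2$. Next, the function $f(z)=\{\phi(z\omega^j)+\alpha s(z)\lambda_l\}/(z\omega^j)$ is analytic and has no zeros on $|z|>r$. It satisfies $|f|\le C_\eta$ and $f(\infty)=1$. Harnack's inequality for the nonnegative harmonic function $\log(C_\eta/|f|)$ bounds $|f|$ from below on $|z|\ge\rho_n+\eta$.
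\end{proof}

\begin{lemma}\label{lem:compare}
Let $H=H_0+[0,W;\,W,0]$ with a nonrandom Hermitian matrix $H_0$. Let $H_f$ be obtained by replacing $W$ with $L+L^*$. Then w.h.p., uniformly in $H_0$, the Hausdorff distance $d_H$ between the spectra of $H$ and $H_f$ is at most $n^{-1/7}$. In particular, for each nonrandom $z$, w.h.p.
\[
\big|\,\|\mL(z)^{-1}\|^{-1}-\|\mL_f(z)^{-1}\|^{-1}\big|\le n^{-1/7},
\]
where a term is zero if the inverse does not exist.
\end{lemma}
\begin{proof}
We combine Theorems 2.2 and 2.4 of Bandeira et al.\ (2024), the second of which is due to Brailovskaya and van Handel (2024). They imply the following statement. Let $H=H_0+\sum_\nu\xi_\nu H_\nu$ with $d\times d$ Hermitian coefficients and independent real $\xi_\nu$ of mean $0$ and variance $1$, and suppose $\|\xi_\nu H_\nu\|\le R$. Let $H_f$ be obtained by replacing the $\xi_\nu$ with a free semicircular family. Put $\varsigma^2=\|\sum_\nu H_\nu^2\|$ and $v^2=\sup_{\|B\|_F=1}\sum_\nu|\tr(BH_\nu)|^2$. Then, with probability at least $1-(d+1)e^{-t}$,
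\[
d_H(\spec H,\spec H_f)\le C\big\{(v\varsigma)^{1/2}(\log d)^{3/4}+vt^{1/2}+R^{1/3}\varsigma^{2/3}t^{2/3}+Rt\big\},
\]
where $C$ is universal.

In our case $d\le n^C$ and $\varsigma^2=\|EW^2\|\le C$, while $v\le Cn^{-1/2}$ by \eqref{small}. Condition on the event that all $|Z_\nu|\le\log n$, which holds w.h.p. The entries remain independent, and their means and variances change by less than any power of $1/n$. Standardizing them therefore changes $H$ by at most $1/n$ in norm. Now take $R=Cn^{-1/2}\log n$ and $t=\log^2n$. The last claim is the case $H=[0,\mL(z);\,\mL(z)^*,0]$.
\end{proof}

\begin{lemma}\label{lem:free}
For regular $z$, let $G_1=\{\phi(zJ)\otimes I_p+\alpha s(z)\Sigma_*\}^{-1}$.
\begin{enumerate}
\item[(a)] If $z$ is $c$-regular, then $\|\mL_f(z)^{-1}\|\le C$.
\item[(b)] If $\rho_n>0$, then $\mL_f(z_n)$ is not invertible for some $z_n$ with $|z_n|=\rho_n$.
\item[(c)] Let $z$ be $c$-regular, and let $x=(b;0)$ with a unit vector $b\in\mR^q$. Then
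\[
\|x^*\mL_f^{-1}\Pi\|^2=\frac{\alpha|s|^2}{1-\tau}\,b^\top G_1\Sigma_*G_1^*b+o(1),\qquad\|x^*\mL_f^{-1}e\|=o(1),
\]
uniformly in $b$ and in coordinate vectors $e$ with $\Pi e=e$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use a factorization on Fock space of the type found in Lehner (1999). Let $S(B)=\sum_\nu A_\nu BA_\nu=E(WBW)$, so that $L^*BL=S(B)$. If $B_1$ is block circulant and $y$ is a scalar, then
\[
S\{\diag(B_1,yI_N)\}=\diag\{\alpha y\Sigma_*,\ \alpha N^{-1}\tr(\Sigma_*B_1)I_N\}.
\]
Let $z$ be regular and $G=\diag(G_1,-sI_N)$. Equation \eqref{F} says that $G^{-1}+S(G)=A(z)$. Therefore
\begin{equation}\label{factor}
\mL_f(z)=(1+L^*G)\,G^{-1}(1+GL).
\end{equation}

Define the positive map $\mT(B)=S(G^*BG)$, and let $\Lambda=\diag(\Sigma_*,0)$. The matrix $G$ is normal and commutes with $\Lambda$ and $\Pi$. The matrix $\mT(I)$ is a linear combination of $\Lambda$ and $\Pi$, and
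\begin{equation}\label{T}
\mT(\Pi)=\alpha|s|^2\Lambda,\qquad\mT(\Lambda)=\frac{\tau}{\alpha|s|^2}\,\Pi.
\end{equation}
Hence $\mT^{k+2}(I)=\tau\mT^k(I)$ for $k\ge1$. Moreover, $\|(GL)^k\|^2=\|(G^*L)^k\|^2=\|\mT^k(I)\|$. Since $\tau<1$, the Neumann series of both outer factors in \eqref{factor} converge.

\noindent\textbf{Proof of (a).} Here $\|G\|\le C$ and $\tau\le1-c$. So the terms of both series decay at a uniform geometric rate.

\noindent\textbf{Proof of (b).} The regular set is open, so some $z_n$ with $|z_n|=\rho_n$ is not regular. Suppose that $\mL_f(z_n)$ is invertible. Keep $n$ fixed and let $z=tz_n$ with $t\downarrow1$. Then $\mL_f(z)^{-1}$ stays bounded. For any vector $y$, \eqref{factor} gives
\[
\mL_f(z)^{-1}(y\otimes\psi_0)=\sum_{k\ge0}(-GL)^k(Gy\otimes\psi_0).
\]
The terms are orthogonal, with squared norms $y^*G^*\mT^k(I)Gy$. The term $k=0$ shows that $G$ stays bounded. Hence the denominators stay away from zero, and so does $s$ by \eqref{F}. For a unit vector $y=\Pi y$, the inequality $I\ge\Pi$ and \eqref{T} show that the squared norms sum to at least $|s|^2/(1-\tau)$. So $\tau$ stays away from one. Any limit point of $s(tz_n)$ then solves \eqref{system} at $z_n$, a contradiction.

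\noindent\textbf{Proof of (c).} For any vector $y$, the Gram matrix of the vectors $A_\nu y$ has norm at most $C\|y\|^2/n$, by \eqref{small}. Together with $\sum_\nu\ell_\nu\ell_\nu^*\le1$, this gives
\begin{equation}\label{Ly}
\|L^*y\|=\|y^*L\|\le Cn^{-1/2}\|y\|.
\end{equation}
Hence $(1+L^*G^*)^{-1}x=x+O(n^{-1/2})$, and \eqref{factor} yields
\[
(\mL_f^{-1})^*x=\sum_{k\ge0}(-1)^k\xi_k+O(n^{-1/2}),\qquad\xi_k=(G^*L)^kG^*x.
\]
The norms $\|\xi_k\|$ decay at a uniform geometric rate. We have $e^*\xi_0=0$, and $\|e^*\xi_k\|\le Cn^{-1/2}\|\xi_{k-1}\|$ by \eqref{Ly}. This proves the second claim.

For $k'\ge k$, we have $\xi_k^*\Pi\xi_{k'}=x^*G\,\mT^k(\Pi)\,\xi_{k'-k}$. If $k'>k$, this is $O(n^{-1/2})$ by \eqref{Ly}. By the geometric decay, these cross terms contribute $o(1)$ in total. By \eqref{T}, the terms with $k'=k$ vanish for even $k$. For odd $k$ they equal the scalars $\tau^{(k-1)/2}\alpha|s|^2b^\top G_1\Sigma_*G_1^*b$. Summing over $k$ proves the first claim.
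\end{proof}

\begin{lemma}\label{lem:deriv}
Let $Q$ be a complex polynomial in the $Z_\nu$, of degree at most two in each variable. For fixed $k$, the largest modulus of its partial derivatives of order at most $k$ is $\lesssim|Q|$, uniformly in $Q$.
\end{lemma}
\begin{proof}
Let $g$ be a nonconstant polynomial of degree at most two in one variable. Then $|g'/g|$ is at most twice the reciprocal distance to the nearest root. The bounded density gives $P\{|g'(Z_\nu)|>t|g(Z_\nu)|\}\le C/t$, and this bound is trivial for constant $g$. Apply it to $Q$ and its successive derivatives, conditionally on the other variables. A union bound over polynomially many events finishes the proof.
\end{proof}

\begin{lemma}\label{lem:circle}
Let $M=O(\log n)$ and fix $r,\beta>0$. There is a $K$ such that, for large $n$ and with probability at least $1-n^{-\beta}$, the mean of $\log^+\|\Omega(z)^{-1}\|$ over $|z|=r$ is at most $K\log n$.
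\end{lemma}
\begin{proof}
Let $z$ be uniform on the circle and independent of the data. Probabilities now refer to both. The inverse $R=\Omega(z)^{-1}$ exists almost surely. Let $F=\mX R\mX^\top$, with blocks $F_{ab}=\mX_aR_{ab}\mX_b^\top$. We show $\|R\|\lesssim1$ in three steps, and then integrate.

\textsc{Step 1.} We claim that, for all $a$ and $b$,
\begin{equation}\label{step1}
\|F_{ab}\|\,\|F_{ba}\|\lesssim1,\qquad\|\Delta_a^{-1}\|\lesssim1.
\end{equation}
Let $Z$ be the $N\times p$ matrix of the $Z_{il}$. Given $z$, the polynomial $Q(Z)=\det\Omega(z)$ has degree at most two in each variable, because each observation enters through a rank-one term. Let $x,y\in\mR^N$ be unit vectors, each supported on one minibatch. Then
\[
\frac{Q\{(I+txx^\top+t'yy^\top)^{1/2}Z\}}{Q(Z)}=(1+t\,x^\top Fx)(1+t'y^\top Fy)-tt'(x^\top Fy)(y^\top Fx).
\]
Differentiate at $t=t'=0$. By the chain rule, Lemma \ref{lem:deriv} and $\|Z\|_F\lesssim1$, we get $\sup_x|x^\top Fx|\lesssim1$, and then $\sup_{x,y}|x^\top Fy|\,|y^\top Fx|\lesssim1$.

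For complex square matrices $B$ and $B'$ of equal size, the supremum of $|x^\top By|\,|x^\top B'y|$ over real unit vectors is at least $c\|B\|\|B'\|$, with an absolute constant $c$. Indeed, each factor attains at least half of its norm on some real pair $(x,y)$. Restricting $x$ and $y$ to planes that contain these two pairs reduces the claim to $2\times2$ matrices. There it follows by compactness, since a product of nonzero polynomials is nonzero. Taking $B=F_{ab}$ and $B'=F_{ba}^\top$ proves the first part of \eqref{step1}.

The first-derivative argument also applies to the nonzero polynomial $\det\Delta_a$. It shows that the symmetric matrix $\mX_a\Delta_a^{-1}\mX_a^\top$ has norm $\lesssim1$. This matrix has the same nonzero eigenvalues as $\Delta_a^{-1}\mX_a^\top\mX_a=(1+\gamma)\Delta_a^{-1}-I_p$, which proves the second part.

\textsc{Step 2.} We claim that, for all $a$ and $b$,
\begin{equation}\label{step2}
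\|R_{ab}\|\lesssim1+\|F_{ab}\|.
\end{equation}
Let $\Omega_a$ be $\Omega(z)$ with $\mX_a$ replaced by zero, and fix $\beta'>0$. By \eqref{dual}, $|\det\Omega_a|=r^{-q}\prod_{k\le2p}|z^M-\mu_k|$, where the $\mu_k$ do not depend on $z$. With probability at least $1-n^{-\beta'}$, every factor is at least $r^Mn^{-\beta'-2}$. Since $q=O(n\log n)$, we then have $|\det\Omega_a|\ge n^{-Cn}$. Also $(1+\|\Omega_a\|)^q\le n^{Cn}$ w.h.p. Hence, for any $c_2>0$, there is a $K$ such that at most $c_2n$ singular values of $\Omega_a$ are smaller than $n^{-K}$.

Let $\mathcal V$ be the span of the corresponding right singular vectors. It is independent of $\mX_a$. The real and imaginary parts of the blocks $u_a$, for $u\in\mathcal V$, span a space of dimension at most $2c_2n$. If $c_2$ is small, \eqref{sv} therefore gives $\|u_a\|\le C\|\mX_au_a\|$ for all $u\in\mathcal V$, except with exponentially small probability.

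Split an arbitrary $u$ as $u'+u''$ with $u'\in\mathcal V$ and $u''\perp\mathcal V$. Then
\[
\|u''\|\le n^K\|\Omega_au\|\le n^K\big(\|\Omega(z)u\|+C\|\mX_au_a\|\big),\qquad\|u_a\|\le C\big(\|\mX_au_a\|+\|u''\|\big).
\]
Thus $\|u_a\|\lesssim\|\mX_au_a\|+\|\Omega(z)u\|$ simultaneously for all $u$. The same holds with $\Omega(z)^\top$ in place of $\Omega(z)$. Applying the first bound to block column $b$ of $R$ gives $\|R_{ab}\|\lesssim1+\|\mX_aR_{ab}\|$. Applying the second, at block $b$, to block column $a$ of $R^\top\mX^\top$ gives $\|\mX_aR_{ab}\|\lesssim1+\|F_{ab}\|$. This proves \eqref{step2}.

\textsc{Step 3.} By \eqref{step1} and \eqref{step2}, $\|R_{aa}\|\lesssim1$ for all $a$. Read indices modulo $M$, and let $\delta_{ab}$ be the Kronecker symbol. The identities $\Omega R=R\Omega=I$ give
\begin{align*}
\Delta_2R_{21}&=zR_{31}+\gamma z^{-1}R_{11}-\delta_{21}I_p,\\
zR_{31}&=R_{32}\Delta_2-\gamma z^{-1}R_{33}+\delta_{32}I_p,\\
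zR_{32}&=\Delta_2R_{22}-\gamma z^{-1}R_{12}+I_p.
\end{align*}
Since $\|\Delta_2^{-1}\|\lesssim1$, we obtain $\|R_{21}\|\lesssim1+\|R_{12}\|$. By \eqref{step2}, this implies $\|F_{21}\|\lesssim1+\|F_{12}\|$. Multiplying by $\|F_{21}\|$ and using \eqref{step1} gives $\|F_{21}\|^2\lesssim1+\|F_{21}\|$. Hence $\|F_{21}\|\lesssim1$ and $\|R_{21}\|\lesssim1$.

The other blocks of the first block column follow from the recursion $zR_{a+1,1}=\Delta_aR_{a1}-\gamma z^{-1}R_{a-1,1}+\delta_{a1}I_p$. This costs a factor $C^M$, which is polynomial in $n$. By cyclic symmetry, the same bound holds for every block column. So $\|R\|\lesssim1$.

\textsc{Step 4.} We have $\log^+\|R\|\le q\log^+\|\Omega(z)\|+\log^+|\det\Omega(z)|^{-1}$. The function $\log^+|e^{\mathrm i\vartheta}-\mu|^{-1}$ is square integrable in $\vartheta$, uniformly in $\mu$. So \eqref{dual} gives $E(\log^+\|R\|)^2\le n^4$ for large $n$. Choose $K$ with $P(\|R\|>n^K)\le n^{-2\beta-4}$. By the Cauchy--Schwarz inequality, $E(\log^+\|R\|-K\log n)_+\le n^{-\beta}$. By Markov's inequality, the mean over the circle exceeds $K\log n+1$ with probability at most $n^{-\beta}$.
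\end{proof}

\begin{lemma}\label{lem:trace}
Let $B$ be a $2p\times2p$ matrix that is independent of $D_1,\dots,D_4$. Then $\|\Gamma B\|\lesssim|\tr(D_4D_3D_2D_1B)|$, uniformly in $B$.
\end{lemma}
\begin{proof}
Condition on $B$. The trace is a polynomial $Q(Z)$ of total degree at most eight, and of degree at most two in each variable. Lemma \ref{lem:deriv} and Taylor's formula give $\sup_{\|Z'\|_F\le n}|Q(Z')|\lesssim|Q(Z)|$. Taking one nonzero row in each minibatch, we can realize $\Delta_m=(1+\gamma)I_p-x_mx_m^\top$ for arbitrary $\|x_m\|\le1$. By the spectral theorem, every symmetric matrix of norm at most one is an affine combination of such matrices, with absolute coefficients summing to $O(p)$. The trace is affine in each $\Delta_m$. Hence its modulus is $\lesssim|Q(Z)|$ simultaneously for all symmetric $\Delta_1,\dots,\Delta_4$ of norm at most one.

By taking differences, the bound persists when each $D_m$ is replaced by either $\diag(\Delta_m,0)$ or $D'=[0,-\gamma I_p;\,I_p,0]$. Every $p\times p$ matrix unit is a product of two symmetric matrices of norm one. Use these in the two middle factors, and use $\diag(I_p,0)$ or $D'$ for each outer factor. Up to sign, the resulting products are $U\Gamma$, where $U$ ranges over all $2p\times2p$ matrix units. The traces $\tr(U\Gamma B)$ are the entries of $\Gamma B$, which proves the lemma.
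\end{proof}

\scsection{REFERENCES}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bandeira, A. S., Boedihardjo, M. T., and van Handel, R. (2023). Matrix concentration inequalities and free probability. \emph{Inventiones Mathematicae}, 234:419--487.

Bandeira, A. S., Cipolloni, G., Schr\"oder, D., and van Handel, R. (2024). Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

Bollapragada, R., Chen, T., and Ward, R. (2022). On the fast convergence of minibatch heavy ball momentum. arXiv:2206.07553.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. \emph{Geometric and Functional Analysis}, 34.

Collins, B., Kitagawa, Y., Miyagawa, A., Yuan, W., and Zhong, P. (2026). Brown measures and spectral convergence for arbitrary GUE polynomials. arXiv:2611.12785.

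Cook, N. A., Guionnet, A., and Husson, J. (2022). Spectrum and pseudospectrum for quadratic polynomials in Ginibre matrices. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 58.

De Sa, C., Ahle, T. D., Bulatov, Y., and R\'e, C. (2026). Stochastic optimization under power-law spectra: Tight bounds and shuffling analysis. arXiv:2609.36271.

Fan, Z. and Wang, L. (2026). High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.

Gao, Y., Zhu, X., Qi, H., Li, G., Zhang, R., and Wang, H. (2021). An asymptotic analysis of minibatch-based momentum methods for linear regression models. arXiv:2111.01507.

Garg, S. and Derezi\'nski, M. (2026). Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609.

Han, Y. (2026). Universality of Brown measure convergence for non-Gaussian matrix polynomials with adjoints. arXiv:2611.20657.

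Hastie, T., Montanari, A., Rosset, S., and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. \emph{Annals of Statistics}, 50.

Lee, K., Cheng, A. N., Paquette, C., and Paquette, E. (2022). Trajectory of mini-batch momentum: Batch size saturation and convergence in high dimensions. arXiv:2206.01029.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. \emph{American Journal of Mathematics}, 121.

Lok, J., Sonthalia, R., and Rebrova, E. (2024). Error dynamics of mini-batch gradient descent with random reshuffling for least squares regression. arXiv:2406.03696.

Molinari, L. G. (2008). Determinants of block tridiagonal matrices. \emph{Linear Algebra and its Applications}, 429.

Morwani, D., Meterez, A., Nair, P., and Kakade, S. (2026). Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.

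Polyak, B. T. (1964). Some methods of speeding up the convergence of iteration methods. \emph{USSR Computational Mathematics and Mathematical Physics}, 4.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30.

Qi, H., Wang, F., and Wang, H. (2023). Statistical analysis of fixed mini-batch gradient descent estimator. arXiv:2304.06564.

Tang, K., Liu, W., Zhang, Y., and Chen, X. (2023). Acceleration of stochastic gradient descent with momentum by averaging: Finite-sample rates and asymptotic normality. arXiv:2305.17665.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\endgroup
\end{document}
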